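# Acceleration of averaged stochastic gradient descent toward normality by momentum: lower bounds and optimal rates

Claude

*Autonomous unpublished manuscript*

## Abstract

Averaged stochastic gradient descent with momentum (SGDM) has the same Gaussian limit as averaged SGD. We determine how fast this limit can be reached in $n$ iterations, optimizing over learning rates, momentum weights and averaging weights. If the momentum weights may vary but never exceed $\gamma$, the optimal Berry–Esseen rate is, up to constants,

$$n^{-1/3}\,\frac{\log^2(2+R)}{1+R},\qquad R=n^{-5/6}\min\{n,(1-\gamma)^{-1}\}.$$

Momentum therefore improves on every SGD schedule exactly when $1-\gamma=o(n^{-5/6})$, and the best rate that any SGDM schedule attains is $n^{-1/2}\log^2 n$. A constant momentum weight helps only when $1-\gamma=o(1/n)$, and we find its optimal rate up to a factor $\log^2 n$. With a constant weight and nonincreasing learning rates, the optimal rate is $n^{-1/4}$ for every $\gamma$.

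## 1 Introduction

We consider the estimation of $x^*=\operatorname{argmin}_{x\in\mathbb R^d}\mathbb E[f_\xi(x)]$ from i.i.d. samples $\xi_1,\dots,\xi_n$. Starting from $x_1$ and $m_1=0$, SGDM computes

$$m_{t+1}=\gamma_tm_t+(1-\gamma_t)g_t,\qquad x_{t+1}=x_t-\alpha_tm_{t+1},\qquad g_t=\nabla f_{\xi_t}(x_t),\tag{1}$$

with learning rates $\alpha_t\ge0$ and momentum weights $\gamma_t\in[0,1)$. Plain SGD is the case $\gamma_t\equiv0$.

Tang, Liu, Zhang and Chen (2023) proved that, for constant parameters, the average of the iterates has the same Gaussian limit as averaged SGD. They tuned the learning rate to speed up the approach to this limit, and left time-varying learning rates for future work. Confidence intervals built on the limit are only as accurate as the normal approximation, so this speed matters in practice. We ask whether momentum can make the limit arrive sooner, and how much momentum that takes.

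The answer has three parts.

1. For the algorithm of Tang et al., and for any constant momentum weight with nonincreasing learning rates, the distance to the limit is at least of order $n^{-1/4}$. No choice of burn-in or averaging weights avoids this.
2. For time-varying momentum weights bounded by $\gamma$, we find the optimal distance up to a constant factor, uniformly in $\gamma$. It falls from $n^{-1/3}$ to $n^{-1/2}\log^2n$ as $1-\gamma$ decreases from $n^{-5/6}$ to $n^{-1}$.
3. For a constant momentum weight with arbitrary learning rates, the transition comes later, between $1-\gamma=n^{-1}$ and $1-\gamma=n^{-5/4}$.

If $1-\gamma=n^{-\theta}$, the optimal distance is $n^{-e+o(1)}$ with the following exponents $e$.

| Momentum weights | Learning rates | $\theta\le\frac56$ | $\frac56\le\theta\le1$ | $1\le\theta\le\frac54$ | $\theta\ge\frac54$ |
|---|---|---|---|---|---|
| constant, $\le\gamma$ | nonincreasing | $1/4$ | $1/4$ | $1/4$ | $1/4$ |
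| constant, $\le\gamma$ | arbitrary | $1/3$ | $1/3$ | $(2\theta-1)/3$ | $1/2$ |
| varying, $\le\gamma$ | arbitrary | $1/3$ | $\theta-1/2$ | $1/2$ | $1/2$ |

### 1.1 Related Works

Averaging goes back to Ruppert (1988) and Polyak and Juditsky (1992), and momentum to Polyak (1964). Shao and Zhang (2022) and Sheshukova et al. (2026) gave Berry–Esseen bounds for averaged SGD with polynomially decaying learning rates. Against the limiting covariance, the best of these is $n^{-1/4}$.

The closest lower bound is due to Belomestny, Naumov and Samsonov (2026). They showed that $n^{-1/4}$ is sharp for SGD with uniform averaging and $\alpha_t\asymp t^{-a}$, by playing a covariance error against a nonlinear bias. Zhang and Xie (2026) have a related result in Wasserstein distance. We use the same two sources of error and, as Belomestny et al. do, a nonnegative perturbation of a linear gradient with a monotone test function. Their calculations concern specific schedules without momentum, whereas ours cover every schedule in (1).

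For momentum methods, Lee, Zummo and Wu (2026) proved central limit theorems at a constant learning rate. Suvorikova et al. (2026) showed that constant momentum improves the dependence of the normal approximation on the condition number for quadratic losses. Our results concern the dependence on $n$ for general losses.

The constructions draw on older ideas. Driving the iteration by the running sum of gradients appears in Bather (1989), and Flammarion and Bach (2015) related averaging to momentum weights close to $1-1/t$. Our stability estimate uses a discrete form of the invariant of Lewis (1967). We pass from moments to distributions with the inequality of Shao and Zhang (2022).

## 2 Preliminaries

Write $f=\mathbb E f_\xi$, $\Sigma=\nabla^2f(x^*)$ and $\Omega=\mathbb E[\nabla f_\xi(x^*)\nabla f_\xi(x^*)^\top]$. The first three assumptions are those of Tang et al. for general losses, with nondegeneracy of $\Omega$ added.

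**(A1).** $\mu I\preceq\Sigma\preceq LI$ and $\Omega\succeq\omega I$, where $\mu,\omega>0$.

**(A2).** $\|\nabla^2f(x)-\Sigma\|\le\overline L\|x-x^*\|$ for all $x$.

**(A3').** With $L_\xi=\sup_x\|\nabla f_\xi(x)-\nabla f_\xi(x^*)\|/\|x-x^*\|$,

$$\sup_{\|v\|=1}\mathbb E\exp(|v^\top\nabla f_\xi(x^*)|/\sigma)\le2,\qquad \mathbb E\exp(L_\xi/L_f)\le2.$$

**(A4).** $\|x_1-x^*\|\le n^{-1/10}$.

Some local initialization is needed because (A1)–(A2) describe the loss only near $x^*$. Assumption (A4) makes the lower bounds stronger, and Remark 7 removes it from the upper bounds for strongly convex $f$.

Let $\mathcal P_n$ be the class of problems satisfying these assumptions with fixed constants. We normalize $\mu,\omega\le1$, $L,\sigma\ge2$, $\overline L\ge1$ and $L_f\ge3$, so that $\mathcal P_n$ contains the following problems.

**Example 1.** Let $d=1$, $\xi\sim\mathcal N(0,1)$, $x_1=n^{-1/10}$ and $a=n^{-1/2}/10$. Consider the three stochastic gradients

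$$x+\xi,\qquad 2x+\xi,\qquad x+\phi(x)+\xi,\qquad\text{where }\ \phi(x)=a\big(1-e^{-x^2/(2a)}\big).$$

We have $0\le\phi\le a$, $|\phi'|\le\sqrt a$ and $|\phi''|\le1$. All three losses are strongly convex with minimizer $0$. For $d>1$, append independent coordinates of the first type.

A *method* consists of deterministic $\alpha_t,\gamma_t$ and real weights $p_t$ with $\sum_{t\le n+1}p_t=1$. These may depend on $n$ and on the constants of the class. The output is $\hat x=\sum_tp_tx_t$, and its error is

$$\mathcal D=\sup_{K\text{ convex}}\Big|\mathbb P\big(\sqrt n(\hat x-x^*)\in K\big)-\mathcal N(0,\Sigma^{-1}\Omega\Sigma^{-1})(K)\Big|.$$

The normalization by $\sqrt n$ charges the method for any samples it discards. We study $\inf_{\rm method}\sup_{\mathcal P_n}\mathcal D$ over three nested families:

- $\mathcal D_n^{\rm var}(\gamma)$: all methods with $\gamma_t\le\gamma$.
- $\mathcal D_n^{\rm con}(\gamma)$: those in which $\gamma_t$ is also constant.
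- $\mathcal D_n^{\rm dec}(\gamma)$: those in which $\gamma_t$ is constant and $\alpha_t$ is nonincreasing.

Throughout, $\tau=(1-\gamma)^{-1}$, $\bar\tau=\min\{\tau,n\}$, $R=\bar\tau n^{-5/6}$ and $\Lambda=\lceil\log n\rceil$. All statements are for sufficiently large $n$. This threshold and the constants $c,C>0$ depend only on $d$ and the constants of the class, and never on $\gamma$.

## 3 Lower Bounds for Averaged SGDM

### 3.1 Time-varying momentum weights

**Theorem 1.** *For every $\gamma\in[0,1)$,*

$$\mathcal D_n^{\rm var}(\gamma)\ge c\,n^{-1/3}\frac{\log^2(2+R)}{1+R}.$$

The proof uses only the three problems of Example 1. The two quadratic problems force the method to give nearly equal weight to all samples, at two different curvatures. When $\gamma_t\le\gamma$, this is possible only if the method reacts quickly to its recent gradients at least once in every $O(\tau+n^{5/6})$ steps. Each such reaction adds variance to the iterates, and the third problem turns that variance into bias.

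The logarithm is squared because SGDM can then barely damp its momentum between two reactions. The noise it receives accumulates as area in the plane of position and momentum (Lemma 9(c)).

### 3.2 Constant momentum weights

**Theorem 2.** *For every $\gamma\in[0,1)$,*

$$\mathcal D_n^{\rm dec}(\gamma)\ge c\,n^{-1/4},\qquad
\mathcal D_n^{\rm con}(\gamma)\ge c\Big(n^{-1/3}\min\{1,n(1-\gamma)\}^{2/3}+\frac{\log^2n}{\sqrt n}\Big).$$

**Comparison to existing results for SGDM.** Tang et al. report a rate of order $n^{-1/3}$, up to logarithms, at the learning rate $n^{-2/3}$. That figure comes from minimizing a bound on a remainder term, and is not a distance between distributions. In the distance $\mathcal D$, their algorithm cannot do better than $n^{-1/4}$.

**Comparison to SGD.** At $\gamma=0$, the first bound extends the $n^{-1/4}$ barrier of Belomestny et al. (2026) to all nonincreasing learning rates and all averaging weights. Their hard problem is fixed, while ours depends on $n$ but not on the method.

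## 4 Acceleration by Momentum

All methods in this section output the plain average $n^{-1}\sum_{t\le n}x_t$. They use $n$, $\mu$ and $L$, and no other information about the Hessian.

### 4.1 Time-varying momentum weights

Given $\rho_t\in(0,1]$ and $k_t>0$, set

$$N_1=1,\qquad N_{t+1}=(1-\rho_t)N_t+1,\qquad \gamma_t=1-1/N_t,\qquad \alpha_t=\rho_tN_t/k_t.$$

In terms of $G_t=N_tm_{t+1}$, with $G_0=0$, the recursion (1) becomes

$$G_t=(1-\rho_{t-1})G_{t-1}+g_t,\qquad x_{t+1}=x_t-\rho_tG_t/k_t.\tag{2}$$

Thus $G_t$ stores gradients, and step $t$ releases a fraction $\rho_t$ of them. We call $t$ an *SGD time* if $\rho_t=1$. We use three schedules.

**(S1)** $\rho_t=1$ and $k_t=\Lambda^{10}+\frac\mu4t^{3/4}$.

**(S2)** $\rho_t=1$ and $k_t=\Lambda^{10}+\frac\mu4\min\{t,n+1-t\}^{5/6}$.

**(S3)** For $R\ge R_0$, let $n_1=\lfloor n/R^6\rfloor$ and $k_t=\Lambda^{10}+\frac\mu4\min\{t,n+1-t,n_1\}^{5/6}$. The first and last $n_1$ times are SGD times. Between them $k_t$ equals a constant $k$, and we cut this range into cycles of length between $\bar\tau/4$ and $\bar\tau$. A cycle ends with $\lceil C_1k\rceil$ SGD times. Its other $\ell$ times form a *bridge*, on which

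$$r_t=k+\min\{i,\ell-i\},\qquad \rho_t=\frac{k}{\mu r_t^2},$$

where $i=0,\dots,\ell-1$ is the position of $t$ in the bridge.

The constants $C_1$ and then $R_0$ are chosen large in terms of $\mu$ and $L$. In (S3), $N_t$ never exceeds the length of a cycle, so $\gamma_t\le\gamma$.

**Theorem 3.** *Uniformly over $\mathcal P_n$, schedule (S1) has $\mathcal D\le Cn^{-1/4}$, schedule (S2) has $\mathcal D\le Cn^{-1/3}$, and schedule (S3) has $\mathcal D\le Cn^{-1/3}R^{-1}\log^2R$. Consequently, for every $\gamma\in[0,1)$,*

$$\mathcal D_n^{\rm dec}(\gamma)\asymp n^{-1/4},\qquad \mathcal D_n^{\rm var}(\gamma)\asymp n^{-1/3}\frac{\log^2(2+R)}{1+R}.$$

The rate for (S1) is the known one (Sheshukova et al., 2026), and is included to complete the comparison. The following two corollaries are immediate.

**Corollary 4 (Small momentum weight).** *Let $\gamma$ depend on $n$. Then $\mathcal D_n^{\rm var}(\gamma)/\mathcal D_n^{\rm var}(0)\to0$ if and only if $(1-\gamma)n^{5/6}\to0$. In particular, a fixed bound such as $\gamma=0.99$ gains at most a constant factor over the best SGD schedule.*

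**Corollary 5 (Large momentum weight).** *The optimal rate over all methods of the form (1) is $n^{-1/2}\log^2n$. It is attained with $\gamma_t\le1-1/n$.*

The number of iterations needed for $\mathcal D\le\epsilon$ is therefore of order $\epsilon^{-4}$ for the usual schedules, $\epsilon^{-3}$ for the best SGD schedule, and $\epsilon^{-2}\log^4(1/\epsilon)$ for the best SGDM schedule.

### 4.2 Constant momentum weights

For $\tau\ge n$, take $\gamma_t\equiv\gamma$ and $\alpha_t=\tau/(\mu r_t^2)$, where

$$K=C_2\Lambda+\big(n^{5/2}/\tau^2\big)^{1/6},\qquad r_t=K^3\Lambda^9+\frac{t(n+1-t)}{Kn},\tag{3}$$

and $C_2$ is a large constant.

**Theorem 6.** *Uniformly over $\mathcal P_n$, schedule (3) has*

$$\mathcal D\le C\log^2n\,\Big(n^{1/3}(1-\gamma)^{2/3}+\frac{\log^2n}{\sqrt n}\Big).$$

*Together with (S2), this shows that the bound on $\mathcal D_n^{\rm con}(\gamma)$ in Theorem 2 is sharp up to a constant when $1-\gamma\ge1/n$, and up to a factor $C\log^2n$ otherwise.*

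**Remark 7.** Suppose that $f$ is $\mu$-strongly convex and that $\|x_1-x^*\|$ is merely bounded. A pilot run of $\lceil\sqrt n\rceil$ SGD steps then gives (A4) with probability $1-O(n^{-1/2})$, by Lemma 13. Discarding these samples changes the covariance by $O(n^{-1/2})$. All upper bounds therefore hold for a method started at the end of the pilot. For $\mathcal D_n^{\rm var}$, the combined procedure is itself a method of the form (1).

## 5 Conclusion

The asymptotic equivalence of averaged SGDM and averaged SGD extends to their optimal Berry–Esseen rates as long as the memory $(1-\gamma)^{-1}$ is $O(n^{5/6})$. Beyond that point momentum gives an improvement, which reaches a factor of order $n^{1/6}/\log^2n$.

We have not closed the $\log^2n$ gap for constant weights with $1-\gamma<1/n$. Our schedules need the horizon in advance, and we have not optimized their constants. Growing batch sizes and the dependence on $d$ and $L/\mu$ are not addressed.

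## Appendix A. Proofs of the lower bounds

### A.1 Supporting lemmas

Half-spaces are convex, so it suffices to bound the Kolmogorov distance of the first coordinate. We take $d=1$.

We may assume that all $\gamma_t>0$. Indeed, replacing $\gamma$ by $\max\{\gamma,1/2\}$ changes the claimed bounds only by constants, and the Kolmogorov distance to a Gaussian law is continuous in the parameters of the method.

Put

$$W_t=(\gamma_1\cdots\gamma_t)^{-1},\qquad w_t=(1-\gamma_t)W_t=W_t-W_{t-1},\qquad b_t=\alpha_t/W_t.$$

Then $x_{t+1}=x_t-b_t\sum_{s\le t}w_sg_s$, and hence

$$x_t=x_1-\sum_{s<t}H_{ts}g_s,\qquad H_{ts}=w_s\sum_{r=s}^{t-1}b_r.$$

The entries $H_{ts}$ are nonnegative and nondecreasing in $t$. Let $H$ be the strictly lower triangular $n\times n$ matrix they form, and set $T=H(I+H)^{-1}$ and $\Phi=(I+H)^{-1}\mathbf 1$. On the first problem of Example 1 the iterates are $y=x_1\Phi-T\xi$, with variances $V_t=\sum_sT_{ts}^2$.

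Let $\delta\in[1/n,c]$ be any upper bound for the Kolmogorov distances on the three problems.

**Lemma 8.** *(a) There are vectors $v,z$ with $v=H^\top z$ and $\|v-\mathbf 1\|_2^2+\|z\|_2^2\le C_0\delta n$.*

*(b) $\sum_{t\le n}\min\{\mathbb Ey_t^2,a\}\le C\delta\sqrt n$.*

*Proof.* (a) Write $\hat x=x_1-n^{-1}\pi^\top g$ for a deterministic vector $\pi$, and set $u^{(\lambda)}=\lambda(I+\lambda H^\top)^{-1}\pi$. For the gradient $\lambda x+\xi$,

$$\hat x=x_1\Big(1-\frac1n\sum_tu_t^{(\lambda)}\Big)-\frac1{\lambda n}\sum_tu_t^{(\lambda)}\xi_t .$$

If $\mathcal N(m,s^2)$ is within $\delta$ of $\mathcal N(0,1)$, evaluating the distribution functions at $0$ and $1$ gives $|m|+|s-1|\le C\delta$. Since $\sqrt n\,x_1\ge1$, the averages of $u_t^{(\lambda)}$ and of $(u_t^{(\lambda)})^2$ are both $1+O(\delta)$. Therefore

$$\|u^{(\lambda)}-\mathbf 1\|_2^2\le C\delta n,\qquad\lambda=1,2.\tag{4}$$

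Also $u^{(1)}+H^\top u^{(1)}=\pi=\frac12u^{(2)}+H^\top u^{(2)}$. Take $v=2u^{(1)}-u^{(2)}$ and $z=2(u^{(2)}-u^{(1)})$.

(b) Run the first and third problems with the same noise, and call their scaled outputs $Y$ and $X$. The iterates $x_t$ of the third problem are the same affine function of $\tilde\xi_t=\xi_t+\phi(x_t)$ as the $y_t$ are of $\xi_t$. With $u=u^{(1)}$,

$$Y-X=n^{-1/2}\sum_tu_t\phi(x_t),\qquad |Y-X|\le2a\sqrt n\le1.$$

Let $\psi$ be the projection onto $[-3,3]$. Then $\psi(Y)-\psi(X)=\vartheta(Y-X)$, where $\vartheta\in[0,1]$ and $\vartheta=1$ on $\{|Y|\le2\}$. Both laws are within $\delta$ of $\mathcal N(0,1)$, and $u_t\ge\frac12-(u_t-1)^2$. Hence

$$12\delta\ge\mathbb E[\psi(Y)-\psi(X)]\ge\frac1{2\sqrt n}\sum_t\mathbb E[\vartheta\phi(x_t)]-\frac a{\sqrt n}\|u-\mathbf 1\|_2^2 .$$

The last term is $O(\delta)$ by (4).

Let $s_t^2=\mathbb Ey_t^2$. As $y_t$ is Gaussian, $\mathbb P(|y_t|\ge s_t/4)\ge1/2$; to see this, distinguish whether its variance or its squared mean is at least $s_t^2/2$. The relative entropy of $\tilde\xi$ with respect to $\xi$ is at most $na^2/2$. By Pinsker's inequality, their laws differ by at most $1/20$ in total variation. It follows that

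$$\mathbb P(|x_t|\ge s_t/4,\ |Y|\le2)\ge1/4.$$

Since $\phi(x)\ge\frac13\min\{x^2,a\}$, we get $\mathbb E[\vartheta\phi(x_t)]\ge c\min\{s_t^2,a\}$. ∎

Call $t$ *good* if $\mathbb Ey_t^2\le a$ and $|v_t-1|\le1/2$, and let $\mathcal B$ be the set of the remaining times. The *cost* of a set of times is the sum of $V_t$ over its good times. By Lemma 8, for any $k\ge n\sqrt{C_0\delta}$,

$$|\mathcal B|\le C\delta n,\qquad \operatorname{cost}\{1,\dots,n\}\le C\delta\sqrt n,\qquad \|v-\mathbf 1\|_1\le k,\qquad\|z\|_1\le k.\tag{5}$$

For an interval $I$ of times with last element $e$, define its *gain* by $h(I)=\sum_{s\in I}H_{e+1,s}$.

**Lemma 9.** *(a) The ratios $\kappa_s=v_s/w_s$ satisfy $|\kappa_{s'}-\kappa_s|\le kH_{s's}/w_s$ for $s<s'$.*

*(b) If $h(I)\ge1/2$, then $\sum_{s=\min I}^{t-1}|T_{ts}|\ge1/3$ for all $t>\max I$. In particular, $V_t\ge1/(9(t-\min I))$.*

*(c) With $D_s=\sum_{r<s}(w_r/w_s)^2V_r$, we have $T_{ts}^2D_s\le V_sV_t$ for $s<t$.*

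*Proof.* (a) The identity $v=H^\top z$ reads $\kappa_s=\sum_{r\ge s}b_r\sum_{t>r}z_t$. Each inner sum is at most $k$ in absolute value.

(b) Let $x^\circ=H\mathbf 1_I$ and $\xi^\circ=\mathbf 1_I+x^\circ$, so that $T\xi^\circ=x^\circ$. The vector $\xi^\circ$ vanishes before $\min I$. By monotonicity, $0\le\xi_s^\circ\le1+x_t^\circ$ for $s<t$, and $x_t^\circ\ge h(I)$. The sum is therefore at least $x_t^\circ/(1+x_t^\circ)\ge1/3$. Cauchy–Schwarz gives the bound on $V_t$.

(c) Put $G_t=\sum_{s\le t}w_s(y_s+\xi_s)$, and let $\mathsf C_t$ be the covariance matrix of $(y_t,G_{t-1})$. One iteration consists of three operations:

- add $w_ty_t$ to the second coordinate;
- add the independent noise $w_t\xi_t$ to the second coordinate;
- subtract $b_t$ times the second coordinate from the first.

The first and third operations preserve the determinant of the covariance, and the second increases it by $w_t^2V_t$. Thus $\det\mathsf C_s=w_s^2D_s$.

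Now $y_t$ is a linear combination of $y_s$, $G_{s-1}$ and later noise. The coefficient of $G_{s-1}$ is $-T_{ts}/w_s$, because $G_{s-1}$ and $w_s\xi_s$ enter in the same way. If $V_s>0$, then

$$V_t\ge(T_{ts}/w_s)^2\operatorname{Var}(G_{s-1}\mid y_s)=T_{ts}^2D_s/V_s.$$

If $V_s=0$, then $D_s=0$. ∎

### A.2 Proof of Theorem 1

Let $\delta$ be the maximum of $1/n$ and the three distances. We may assume $\delta\le n^{-1/3}$, and take $k=\sqrt{C_0}\,n^{5/6}$ in (5). Set

$$j=\big\lceil100(k+\sqrt{k\bar\tau})\big\rceil,\qquad m_*=2\lceil2\bar\tau/j\rceil .$$

Then $j=o(n)$, $|\mathcal B|\le j/2$ and $m_*k/j\le1/40$.

Cut time into $N=\lfloor n/j\rfloor$ blocks $I_1,\dots,I_N$ of length $j$, and put $I_0=\emptyset$. Call $I_i$ *active* if $h(I_{i-1}\cup I_i)\ge1/2$.

The first block is active. Otherwise $\Phi=\mathbf 1-H\Phi$ gives, by induction, $1/2\le\Phi_t\le1$ on $I_1$. Then $\mathbb Ey_t^2\ge x_1^2/4>a$ there, so $I_1\subset\mathcal B$, which is impossible.

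*Step 1: the weights $w_s$ are nearly constant on a run of inactive blocks.* Let $I_i$ be inactive, with last element $e$. At least $j/2$ times in $I_{i-1}$ are good, so some good $s\in I_{i-1}$ has $H_{e+1,s}\le1/j$. By Lemma 9(a),

$$|\kappa_{s'}/\kappa_s-1|\le kH_{s's}/v_s\le2k/j\qquad\text{for all }s'\in I_i.$$

Chain this over a run of at most $m_*$ consecutive inactive blocks. On such a run the $\kappa_s$ are positive and within a factor $2$ of each other. The weights $w_s=v_s/\kappa_s$ at its good times are therefore within a factor $6$ of each other.

*Step 2: every run has fewer than $m_*$ blocks.* A run of $m_*$ blocks needs $4\bar\tau\le n$, so $\bar\tau=\tau$. Split it into equal halves $F_1,F_2$, each of length at least $2\tau$. Step 1 and $\|v-\mathbf 1\|_1\le k$ give $\sum_{F_2}w_s\le3\sum_{F_1}w_s$.

On the other hand, $\gamma_t\le e^{-1/\tau}$, so $W_t$ grows by a factor at least $e^2$ across $F_2$. This gives $\sum_{F_2}w_s\ge(e^2-1)\sum_{F_1}w_s$, a contradiction.

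*Step 3: the cost of a run.* By Lemma 9(b), $V_t\ge1/(27j)$ on the block that follows an active block. That block therefore has cost at least $1/54$.

Suppose an active block is followed by a run of $m\ge2$ inactive blocks. Let $E_l$ be the cost of the first $2^l$ blocks of the run, and let $X_l=E_l-E_{l-1}$. Fix $p\ge1$ with $2^{2p}\le m$, and let $p<l\le2p$. Among blocks $2^{l-1}+1,\dots,2^l$ of the run, choose a good $t$ with $V_t\le4X_l/(2^lj)$.

Split the sum in Lemma 9(b) into two parts.

- At most $(2^p+3)j$ indices $s$ are bad or lie no later than block $2^p$. By Cauchy–Schwarz, they contribute at most $\sqrt{(2^p+3)jV_t}$.
- Every other $s$ has $D_s\ge E_p/36$ by Step 1. Lemma 9(c) then gives $|T_{ts}|\le6\sqrt{V_sV_t/E_p}$.

Applying Cauchy–Schwarz on each dyadic range of blocks, we obtain

$$\frac13\le C\sqrt{X_l}\,\Big(2^{(p-l)/2}+E_p^{-1/2}\sum_{i=p+1}^l2^{(i-l)/2}\sqrt{X_i}\Big).$$

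Sum over $l$, using Cauchy–Schwarz for the first term and $2\sqrt{X_lX_i}\le X_l+X_i$ for the second:

$$p\le C\big(\sqrt{E_{2p}}+E_{2p}/\sqrt{E_p}\big)\le2C\,E_{2p}/\sqrt{E_p}.$$

Thus $E_{2p}\ge c_1p\sqrt{E_p}$. Induction over $p=1,2,4,\dots$ gives $E_p\ge c_2p^2$, with $c_2=\min\{1/54,c_1^2/16\}$. The run therefore costs at least $c\log^2m$.

*Step 4: summation.* Group each active block with the maximal run of $m\ge0$ inactive blocks after it. Charge the group for this run, or for the next block if $m=0$. The charged sets are disjoint.

Each group, except possibly one consisting only of $I_N$, is charged at least $c\log^2(2+m)$ and has $m+1\le m_*$ blocks. Hence the total cost is at least

$$c(N-1)\frac{\log^2(1+m_*)}{m_*}\ge c\,\frac{n\log^2(2+R)}{k+\bar\tau}\ge c\,n^{1/6}\frac{\log^2(2+R)}{1+R}.$$

By (5) it is at most $C\delta\sqrt n$, which proves the theorem. ∎

### A.3 Proof of Theorem 2

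Both bounds are nonincreasing in $\gamma$, so we may let $\gamma$ denote the constant weight that the method uses.

*Nonincreasing learning rates.* Let $\delta$ be the maximum of $1/n$ and the three distances. We may assume that it is small enough that $j=\lceil4C_0\delta n\rceil\le n/10$. On the interval $I$ of the last $j$ times, Lemma 8(a) gives

$$\sum_I|v_s|\ge j/2\ge\sum_I|z_s|.$$

Here $H_{ts}=(1-\gamma)\sum_{r=s}^{t-1}\alpha_r\gamma^{r-s}$, which is at most $h_*=\alpha_{n-j}(1-\gamma^j)$ for $s<t$ in $I$. The identity $v=H^\top z$ therefore forces $jh_*\ge1$.

Every interval of $2j$ times inside $[1,n-j]$ has gain at least $jh_*$. By Lemma 9(b), $V_t\ge1/(18j)$ for $2j<t\le n-j$. Lemma 8(b) now gives $\min\{1/\delta,\sqrt n\}\le C\delta\sqrt n$, so $\delta\ge cn^{-1/4}$.

*Arbitrary learning rates.* Theorem 1 supplies the term $n^{-1/2}\log^2n$. It also gives the whole bound if $\tau\le n^{5/6}$ or $\tau\ge n^{5/4}$. For the remaining $\tau$, suppose that the three distances are at most

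$$\delta=\eta\,n^{-1/3}(\bar\tau/\tau)^{2/3}.$$

We derive a contradiction when the constant $\eta$ is small.

Let $k=n\sqrt{C_0\delta}$ and $j=\lceil2\sqrt{k\tau}\rceil$. Then $k\tau/\bar\tau^2\le C\sqrt\eta$, so $2|\mathcal B|\le k\le j\le\bar\tau/100$.

Since $w_{s+j}=\gamma^{-j}w_s$, Lemma 9(a) gives $v_s-\gamma^jv_{s+j}\le kH_{s+j,s}$. Sum this over the first half of any interval $I$ of $2j$ times:

$$k\,h(I)\ge j(1-\gamma^j)-k\ge\frac{j^2}{2\tau}-k\ge k.$$

So every such interval has gain at least $1$.

Take a stretch of $\lfloor\bar\tau\rfloor$ consecutive times. On it the weights $w_s$ are within a factor $4$ of each other. Cut it into intervals of length $3j$, and let $E_p$ be the cost of the first $p$ of them. As in Step 3 above, $E_1\ge1/54$.

Put $X=E_{p+1}-E_p$, and choose a good $t$ in the last third of interval $p+1$ with $V_t\le2X/j$. Apply Lemma 9(b) to the first two thirds. Use Cauchy–Schwarz at bad times, and Lemma 9(c) with $D_s\ge E_p/16$ at good times. This gives

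$$\frac13\le\sqrt{V_t|\mathcal B|}+4\sqrt{3jXV_t/E_p}\le\sqrt{V_t|\mathcal B|}+4\sqrt6\,X/\sqrt{E_p}.$$

By (5), $V_t|\mathcal B|\le C\delta^2n^{3/2}/k\le C\eta^{3/2}$. Hence $E_{p+1}\ge E_p+c\sqrt{E_p}$, and so $E_p\ge cp^2$.

Each stretch thus costs at least $c\bar\tau^2/(k\tau)$, and there are at least $n/(2\bar\tau)$ disjoint stretches. Comparing with (5) gives $\delta^{3/2}\ge c\bar\tau/(\tau\sqrt n)$. This says $\eta\ge c$, the required contradiction. ∎

## Appendix B. Proofs of the upper bounds

### B.1 Supporting lemmas

Take $x^*=0$ and write $g_t=\Sigma x_t+\varepsilon_t+\zeta_t+\nu_t$, where

$$\varepsilon_t=\nabla f_{\xi_t}(0),\qquad \nu_t=\nabla f(x_t)-\Sigma x_t .$$

By (A2), $\|\nu_t\|\le C\|x_t\|^2$. The $\zeta_t$ are martingale differences with $\|\zeta_t\|\le(L_{\xi_t}+\mathbb EL_\xi)\|x_t\|$.

Let $y_t=\Phi_tx_1-\sum_{s<t}T_{ts}\varepsilon_s$ be the iterates obtained by dropping $\zeta_t+\nu_t$. The matrices $\Phi_t$ and $T_{ts}$ are polynomials in $\Sigma$. Put $U_s=\Sigma\sum_{t\le n}T_{ts}$. The input $\varepsilon_t\equiv-\Sigma x_1$ leaves $y_t$ constant, so

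$$\sum_{t\le n}\Phi_t=\sum_{s\le n}(I-U_s).\tag{6}$$

**Lemma 10.** *Suppose there are $A\ge1$, $r_t\ge A^3\Lambda^6$ and $0\le\theta_{ts}\le C$ such that*

$$\|T_{ts}\|\le\frac{\theta_{ts}}{\sqrt{r_sr_t}},\qquad\sum_{s<t}\frac{\theta_{ts}}{r_s}\le CA,\qquad\|\Phi_tx_1\|^2\le\frac{CA}{r_t},\qquad\|U_s\|\le C.$$

*Then, with $S=A\sum_{t\le n}1/r_t$, the plain average satisfies*

$$\mathcal D\le C\Big(\frac{S+\Lambda+n^{-1/10}\|\sum_t\Phi_t\|}{\sqrt n}+\frac1n\sum_s\|U_s-I\|^2\Big).$$

*Proof.* Put $\sigma_t^2=A/r_t$. Then $\sum_s\|T_{ts}\|^2\le C\sigma_t^2$ and $\sigma_t\le\Lambda^{-3}$. Apply Lemma 12 coordinatewise and take a union bound over $t$. With probability $1-C/n$, the following hold for all $t$:

$$\|y_t\|\le C'\Lambda\sigma_t,\qquad\Big\|\sum_{s<t}T_{ts}\tilde\zeta_s\Big\|\le C\sigma_t/\Lambda,\qquad\Big\|\sum_sU_s\tilde\zeta_s\Big\|\le C\Big(\sum_s\|x_s\|^2+\Lambda\Big).$$

Here $\tilde\zeta_s=\zeta_s\mathbf 1\{\|x_s\|\le(C'+1)\Lambda\sigma_s\}$.

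On this event, $\|x_t-y_t\|\le\sigma_t$ by induction on $t$. Indeed, if this holds before time $t$, then $\tilde\zeta_s=\zeta_s$ for $s<t$, and

$$\sum_{s<t}\|T_{ts}\|\|\nu_s\|\le\frac{C\Lambda^2A}{\sqrt{r_t}}\sum_{s<t}\frac{\theta_{ts}}{r_s^{3/2}}\le C\sigma_t/\Lambda .$$

It remains to use $x_t-y_t=-\sum_sT_{ts}(\zeta_s+\nu_s)$.

Let $Z=-n^{-1/2}\Sigma^{-1}\sum_sU_s\varepsilon_s$. On the same event,

$$\|\sqrt n\,\hat x-Z\|\le\Delta:=\frac C{\sqrt n}\Big(\sum_t\|y_t\|^2+S+\Lambda+n^{-1/10}\Big\|\sum_t\Phi_t\Big\|\Big).$$

By (6),

$$\|\operatorname{Cov}Z-\Sigma^{-1}\Omega\Sigma^{-1}\|\le\frac Cn\Big(\Big\|\sum_t\Phi_t\Big\|+\sum_s\|U_s-I\|^2\Big).$$

We may assume that this is small, since otherwise the claim is trivial. It then bounds, up to a constant, the total variation distance between the two centered Gaussian laws.

Apply Lemma 14 after standardizing $Z$, with the remainder set to zero off the event above. Its third-moment term is $O(n^{-1/2})$. Since $\mathbb E\|y_t\|^4\le C\sigma_t^4$, the term $\mathbb E[\|Z\|\Delta]$ is within the claimed bound.

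For the last term, let $\Delta^{(s)}$ be $\Delta$ with $\varepsilon_s$ replaced by $0$. Put $c_s^2=\sum_t\|T_{ts}\|^2$, so that $\sum_sc_s^2\le CS$. Expanding the squares gives

$$\mathbb E\big[\|\varepsilon_s\|\,|\Delta-\Delta^{(s)}|\big]\le Cn^{-1/2}(c_s\sqrt S+c_s^2).$$

The last term of Lemma 14 is therefore at most $Cn^{-1}\sum_s(c_s\sqrt S+c_s^2)\le CS/\sqrt n$. ∎

**Lemma 11.** *On an interval of times, let*

$$G_t=(1-\rho_{t-1})G_{t-1}+\Sigma y_t+\varepsilon_t,\qquad y_{t+1}=y_t-G_t/(\mu r_t^2),$$

*where $r_t\ge2$, $\beta_t:=r_{t+1}-r_t\in[-1,1]$ and $\sum_t(r_t^{-2}+\rho_t+|\beta_{t+1}-\beta_t|)\le C$. Then the scaled state*

$$z_t=\big(\sqrt{r_t}\,y_t,\ (1-\rho_{t-1})G_{t-1}/\sqrt{r_t}\big)\tag{7}$$

*satisfies $z_{t+1}=\Gamma_tz_t+r_t^{-1/2}B_t\varepsilon_t$, with $\|B_t\|\le C$ and $\|\Gamma_t\cdots\Gamma_s\|\le C$.*

*Proof.* Substitution gives the bound on $B_t$ and

$$\Gamma_t=I+\frac1{r_t}J(\beta_t)+O(r_t^{-2}+\rho_t),\qquad J(\beta)=\begin{pmatrix}\beta I/2&-I/\mu\\ \Sigma&-\beta I/2\end{pmatrix}.$$

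Consider

$$Q_\beta(X,Y)=X^\top\Sigma X-\beta X^\top Y+\|Y\|^2/\mu\ \ge\ \tfrac12\big(\mu\|X\|^2+\|Y\|^2/\mu\big).$$

If $(X',Y')=J(\beta)(X,Y)$, the gradient of $Q_\beta$ at $(X,Y)$ is $(2Y',-2X')$, which is orthogonal to $(X',Y')$. The term of order $1/r_t$ therefore cancels, and

$$Q_{\beta_{t+1}}(\Gamma_tz)\le\big(1+C(r_t^{-2}+\rho_t+|\beta_{t+1}-\beta_t|)\big)Q_{\beta_t}(z).$$

Multiply these inequalities. ∎

### B.2 Proof of Theorem 3

Put $r_t=k_t$ at SGD times, and regard $n+1$ as an SGD time with $k_{n+1}=k_n$. Let $\chi(s,t)$ be the sum of $1/k_i$ over the SGD times $s<i<t$. The increments $d_t=k_t-k_{t-1}$ satisfy $|d_t|\le\mu/4$, and vanish unless $t-1$ and $t$ are SGD times.

*Transition bounds.* We use the state (7). On a bridge, $\sum\rho_t\le4/\mu$ and Lemma 11 applies. A bridge together with the next step thus expands the state by at most a constant that does not depend on $C_1$.

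At every other SGD time the second coordinate is zero, and the first contracts by

$$\sqrt{k_{t+1}/k_t}\,(1-\mu/k_t)\le e^{-\mu/(2k_t)}.$$

For large $C_1$, half of the contraction exponent at the end of a cycle cancels the expansion from its bridge. So

$$\|T_{ts}\|\le\frac{\theta_{ts}}{\sqrt{r_sr_t}},\qquad\|\Phi_t\|\le\theta_{t0}\sqrt{k_1/r_t},\qquad\theta_{ts}=Ce^{-\mu\chi(s,t)/4}.$$

In (S3) we have $\bar\tau/k\le CR^6$, so the sum of $1/r_s$ over one bridge is $O(\log R)$. Take $A=1$ for (S1) and (S2), and $A=\log R$ for (S3). Geometric summation gives

$$\sum_s\frac{\theta_{ts}}{r_s}\le CA,\qquad\sum_{t\text{ SGD}}\frac{e^{-\mu\chi(s,t)/8}}{k_t}\le C.\tag{8}$$

Also $r_t\ge\Lambda^{10}\ge A^3\Lambda^6$, and $k_1\|x_1\|^2\le1$.

*Sample weights.* Since $\rho_n=1$, summing (2) gives $\sum_tg_t=\sum_tk_t(x_t-x_{t+1})$. Apply this to $y$, sum by parts, and compare coefficients:

$$I-U_s=k_nT_{n+1,s}-\sum_{t=2}^nd_tT_{ts},\qquad\Sigma\sum_t\Phi_t=k_1I-k_n\Phi_{n+1}+\sum_{t=2}^nd_t\Phi_t.$$

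We have $r_s\ge k_s$ and $k_t\le Ck_se^{\mu\chi(s,t)/4}$. At SGD times $t$, it follows that

$$\|T_{ts}\|\le Ck_t^{-1}e^{-\mu\chi(s,t)/8},\qquad\|\Phi_t\|\le Ck_1k_t^{-1}e^{-\mu\chi(0,t)/8}.$$

By (8), $\|U_s\|\le C$ and $\|\sum_t\Phi_t\|\le Ck_1$. Cauchy–Schwarz and (8) also give

$$\Big\|\sum_td_tT_{ts}\Big\|^2\le\frac C{r_s}\sum_td_t^2\theta_{ts},\qquad\text{and so}\qquad\sum_s\|U_s-I\|^2\le CA\Big(k_n+\sum_td_t^2\Big).$$

Lemma 10 now yields

$$\mathcal D\le C\Big(\frac{A\sum_t1/r_t+\Lambda}{\sqrt n}+\frac{A(k_n+\sum_td_t^2)}n\Big).$$

The two quantities in this bound have at most the following orders.

| Schedule | $\sum_t1/r_t$ | $k_n+\sum_td_t^2$ |
|---|---|---|
| (S1) | $n^{1/4}$ | $n^{3/4}$ |
| (S2) | $n^{1/6}$ | $n^{2/3}$ |
| (S3) | $n_1^{1/6}+An/\bar\tau\le CAn^{1/6}/R$ | $\Lambda^{10}+n^{2/3}/R^4$ |

For (S3) we also have $\Lambda\le CA^2n^{1/6}/R$, because $R\le n^{1/6}$. This gives the three rates. Using (S2) when $R<R_0$, together with Theorems 1 and 2, gives the two-sided statements. ∎

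### B.3 Proof of Theorem 6

Let $A=K\Lambda$, so that $r_0=r_{n+1}=A^3\Lambda^6$ and $A\le2n^{1/12}\Lambda$. With $G_t=\tau m_{t+1}$, Lemma 11 applies to the whole run with $\rho_t=1/\tau$. We may therefore take $\theta_{ts}=C$. Moreover $\sum_t1/r_t\le CA$ and $\|\Phi_tx_1\|^2\le Cr_0n^{-1/5}/r_t\le A/r_t$.

It remains to estimate $U_s$ and $\sum_t\Phi_t$. We do so in an eigendirection of $\Sigma$ with eigenvalue $\lambda$.

For a sequence $q$, define

$$\kappa_t=\mu r_t^2(q_t-\gamma q_{t+1}),\qquad(\mathcal Lq)_t=\kappa_t-\kappa_{t-1}.$$

Two summations by parts give

$$\sum_{t=1}^nq_t(\lambda y_t+\varepsilon_t)=\sum_{t=1}^n(\mathcal Lq)_ty_t+\gamma q_{n+1}G_n+\kappa_0y_1-\kappa_ny_{n+1}.\tag{9}$$

For a polynomial $q$ in $t/n$, let $|q|_*$ be the sum of the absolute values of its coefficients. If its degree is $l\le n$, then $|q_t|\le e|q|_*$ on $[0,n+1]$, and a first difference of $q$ has norm at most $2l|q|_*/n$.

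Since $|r|_*\le4n/K$ and $1-\gamma\le1/n$, the operator $\mathcal L$ raises the degree by at most $3$, and

$$|\mathcal Lq|_*\le C(l+4)^2K^{-2}|q|_*,\qquad|\mathcal L1|_*\le\frac{Cn}{K^2\tau}.$$

For large $C_2$, the operator $\mathcal L/\lambda$ thus contracts by a factor $1/e$ on polynomials of degree at most $15\Lambda$. Choose $q=\sum_{i=0}^{5\Lambda}(\mathcal L/\lambda)^i1$. Then

$$|q_t-1|\le\frac{Cn}{K^2\tau},\qquad\lambda q_t-(\mathcal Lq)_t=\lambda+O(n^{-5}),\qquad|\kappa_0|+|\kappa_n|\le\frac{Cr_0^2\Lambda}n\le Cr_0 .$$

Compare the coefficients of $\varepsilon_s$ and of $x_1$ in (9), using Lemma 11 for $G_n$ and $y_{n+1}$:

$$\|U_s-I\|\le C\Big(\frac n{K^2\tau}+\sqrt{r_0/r_s}\Big),\qquad\Big\|\sum_t\Phi_t\Big\|\le Cr_0 .$$

Lemma 10 gives

$$\mathcal D\le C\Big(\frac{A^2+r_0n^{-1/10}}{\sqrt n}+\frac{n^2}{K^4\tau^2}+\frac{r_0A}n\Big)\le\frac{CK^2\Lambda^2}{\sqrt n}.$$

The last step uses $K^6\ge n^{5/2}/\tau^2$ and $A\Lambda^6\le n^{1/10}$. Substituting the value of $K$ completes the proof. ∎

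## Appendix C. Several Useful Lemmas

**Lemma 12.** *Let $X_i$ be scalar martingale differences and $b_i$ predictable, with $\mathbb E[e^{|X_i|/b_i}\mid\mathcal F_{i-1}]\le2$. Let $\eta>0$ be a constant with $\eta b_i\le1/2$. With probability at least $1-2n^{-2}$,*

$$\Big|\sum_iX_i\Big|\le4\eta\sum_ib_i^2+\frac{2\log n}\eta .$$

*For deterministic $b_i$, a suitable $\eta$ gives the bound $C\Lambda(\sum_ib_i^2)^{1/2}$.*

*Proof.* The conditional moments satisfy $\mathbb E[|X_i|^p\mid\mathcal F_{i-1}]\le2\,p!\,b_i^p$. Hence $\mathbb E[e^{\pm\eta X_i}\mid\mathcal F_{i-1}]\le e^{4\eta^2b_i^2}$. Apply Markov's inequality to the two resulting supermartingales. ∎

**Lemma 13.** *Assume (A3'), let $f$ be $\mu$-strongly convex, and let $\|x_1-x^*\|\le C$. After $\lceil\sqrt n\rceil$ SGD steps with $\alpha=n^{-9/20}$, the iterate is within $n^{-1/10}$ of $x^*$ with probability at least $1-Cn^{-1/2}$.*

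*Proof.* This is the usual fourth-moment estimate (cf. Moulines and Bach, 2011). With $x^*=0$,

$$\|x-\alpha g\|^4\le\|x\|^4-4\alpha\|x\|^2x^\top g+C(\alpha^2\|x\|^2\|g\|^2+\alpha^4\|g\|^4).$$

Also $\mathbb E[x^\top g\mid x]\ge\mu\|x\|^2$ and $\mathbb E[\|g\|^4\mid x]\le C(1+\|x\|^4)$. Young's inequality then gives

$$\mathbb E\|x_{t+1}\|^4\le(1-2\mu\alpha)\mathbb E\|x_t\|^4+C\alpha^3.$$

The final fourth moment is $O(\alpha^2)$, and Markov's inequality finishes the proof. ∎

**Lemma 14 (Shao and Zhang, 2022, Theorem 2.1).** *Let $\xi_1,\dots,\xi_n$ be independent. Let $Z=\sum_iZ_i$, where $Z_i\in\mathbb R^d$ is a centered function of $\xi_i$ and $\operatorname{Cov}Z=I$. Let $D$ and $\Delta\ge\|D\|$ be functions of $\xi_1,\dots,\xi_n$, and let $\Delta^{(i)}$ be a function of $(\xi_s)_{s\ne i}$. Then, for every convex $K$,*

$$\big|\mathbb P(Z+D\in K)-\mathcal N(0,I)(K)\big|\le259\sqrt d\sum_i\mathbb E\|Z_i\|^3+2\,\mathbb E[\|Z\|\Delta]+2\sum_i\mathbb E\big[\|Z_i\|\,|\Delta-\Delta^{(i)}|\big].$$
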